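# On the Critical Number of Simulations in Monte Carlo Maximum Likelihood for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo maximum likelihood (MCML) maximizes an importance sampling approximation to the likelihood of $n$ observations, built from $s_n$ simulations of the latent vector under a parameter value $\varphi$. Cappé, Douc, Moulines and Robert proved that it is efficient when $s_n=e^{n\gamma}$ and $\gamma$ exceeds a Rényi divergence of order two. We show that the critical exponent is the smaller Kullback–Leibler divergence $K(\varphi)$. Under a non-degeneracy condition, we obtain necessary and sufficient conditions for consistency, $\sqrt n$-consistency and efficiency. We also find the limit law in the critical window and the exact order of the error below it. Finally, we let the initial value be any consistent estimate $\varphi_n$ computed from the same data. If the missing information matrix is nonsingular, MCML is then efficient if and only if $\sqrt{\log s_n}-\sqrt{nK(\varphi_n)}\to\infty$ in probability.

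**Keywords**

Monte Carlo Maximum Likelihood, Importance Sampling, Latent Variables, Asymptotic Efficiency, Phase Transition

**Running Headline**

Critical Number of Simulations in MCML

## 1 Introduction

The MCML method of Geyer and Thompson (1992) replaces an intractable likelihood by a Monte Carlo average. In a latent variable model, the whole latent vector is simulated $s_n$ times, conditionally on the observations and under an initial parameter value $\varphi$. For a fixed data set, Geyer (1994) proved that the maximizer of the average approaches the maximum likelihood estimate (MLE) as the number of simulations grows. This paper determines how many simulations are needed when the number $n$ of observations grows too.

The closest earlier work is Cappé, Douc, Moulines and Robert (2002), which we cite in its preprint version. Its Theorems 4 and 5 give strong consistency and efficiency for fixed $\varphi$ and $s_n=e^{n\gamma}$, provided that $\gamma$ exceeds the growth rate $\delta(\varphi)$ of the second moment of the importance weights. Its Theorem 7 gives consistency when $\varphi$ is replaced by a consistent estimate that is independent of the data. Efficiency with a varying initial value, and initial values computed from the data, are left open there.

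Later work has mostly changed the estimator by approximating each factor of the likelihood separately; see Sung and Geyer (2007), Miasojedow *et al.* (2016) and Chérief-Abdellatif *et al.* (2025). Such schemes are much cheaper when they are available, but their analysis does not give the requirements of the original method.

For a single integral, it is known that second moments overstate the cost of importance sampling. Chatterjee and Diaconis (2018) showed that the right sample size is roughly the exponential of a Kullback–Leibler divergence. Two distinct critical points, one for the law of large numbers and one for the central limit theorem, likewise occur for sums of random exponentials (Bovier *et al.*, 2002; Ben Arous *et al.*, 2005; Kabluchko, 2009). These results suggest the exponent $K(\varphi)$ found below, and we use their truncation argument. However, they describe the value of a Monte Carlo average and do not locate its maximizer. An approximate likelihood can be wrong by an exponentially large factor and still have a consistent maximizer, so lower bounds for the estimator need other arguments.

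Section 2 states two theorems that hold conditionally on the data, and Section 3 gives examples. Section 4 treats a fixed initial value. It replaces $\delta(\varphi)$ by $K(\varphi)$, proves that no smaller exponent gives efficiency, and resolves the transition at the scale $\log s_n=nK(\varphi)+x\sqrt n$. Section 5 answers the two open questions mentioned above. Like Cappé *et al.*, we consider independent complete data and exact conditional simulation.

## 2 Conditional equivalence to the maximum likelihood estimate

### 2.1 The algorithm and the assumptions

The complete data $(Y_i,Z_i)$ are i.i.d. with density $f(y,z;\theta)=g(y;\theta)p(z|y;\theta)$, where $\theta\in\Theta\subset\mathbb R^d$ and $p$ is a density with respect to a measure $\mu$. The true parameter is $\theta_*$, and $\hat\theta_n$ is the MLE based on $Y_1,\dots,Y_n$.

The initial value $\varphi_n\in\Theta$ and the integer $s_n\ge1$ may depend on the observations and on auxiliary random variables. Conditionally on all of these, draw independent $Z_i^k\sim p(\cdot|Y_i;\varphi_n)$. The MCML estimate $\tilde\theta_n$ is any measurable maximizer over $\Theta$ of
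$$
\frac1{s_n}\sum_{k=1}^{s_n}\prod_{i=1}^n\frac{f(Y_i,Z_i^k;\theta)}{f(Y_i,Z_i^k;\varphi_n)} .
$$
Put $\epsilon_n=\sqrt n(\tilde\theta_n-\hat\theta_n)$. We call MCML *efficient* if $\epsilon_n\to0$ in probability.

Write $S_\theta=\nabla_\theta\log p(z|y;\theta)$. For $a\in[0,1]$, define the probability density
$$
\pi_a(z|y;\theta,\varphi)\propto p(z|y;\theta)^a\,p(z|y;\varphi)^{1-a}.
$$
The following assumptions are in force throughout.

**(H1)** $\Theta$ is compact and convex, with $\theta_*$ in its interior. The function $\log g(y;\cdot)$ is $C^2$ on $\Theta$, and its first two derivatives are dominated by an integrable function. The point $\theta_*$ is the unique maximizer of $E\log\{g(Y;\theta)/g(Y;\theta_*)\}$. The matrix $I_g=-E\nabla^2\log g(Y;\theta_*)=\mathrm{Var}\,\nabla\log g(Y;\theta_*)$ is positive definite.

**(H2)** $p$ is positive and $\log p(z|y;\cdot)$ is $C^2$ on $\Theta$, with first two derivatives bounded in norm by $M(y,z)\ge1$. For some $m>d$ with $m\geq4$, and some $\bar M$ with $E\bar M(Y)<\infty$,
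$$
\int M(y,z)^m\pi_a(z|y;\theta,\varphi)\,\mu(dz)\le\bar M(y)\qquad\text{for all }a\in[0,1],\ \theta,\varphi\in\Theta .
$$

These assumptions and those of Cappé *et al.* are not nested. We dominate two derivatives of $\log p$, but we need neither exponential moments nor a finite variance of the weights. Under (H1), efficiency implies
$$
\sqrt n(\tilde\theta_n-\theta_*)\xrightarrow{\mathcal L}N(0,I_g^{-1}).\tag{1}
$$

Define
$$
k(y;\theta,\varphi)=\int\log\frac{p(z|y;\theta)}{p(z|y;\varphi)}\,p(z|y;\theta)\mu(dz),\qquad K(\varphi)=E\,k(Y;\theta_*,\varphi).
$$
For a given $\varphi$, let $\xi=\log\{p(z|y;\theta_*)/p(z|y;\varphi)\}$. Let $E_a$, $\mathrm{Var}_a$ and $\mathrm{Cov}_a$ refer to $\pi_a(\cdot|Y;\theta_*,\varphi)$, and set
$$
I_p=E\,\mathrm{Var}_1(S_{\theta_*}),\qquad \sigma^2=E\,\mathrm{Var}_1(\xi),\qquad b(a)=E\,E_a(S_{\theta_*}),\qquad \beta=b'(1).
$$
Thus $I_p$ is the missing information matrix, $b(1)=0$, and $b'(a)=E\,\mathrm{Cov}_a(S_{\theta_*},\xi)$.

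**Definition 1** *A point $\varphi\ne\theta_*$ is non-degenerate if $\beta\ne0$ and $b(a)\ne0$ for $0\le a<1$. The point $\theta_*$ is non-degenerate if $I_p$ is positive definite.*

### 2.2 Conditional results

The behavior of the algorithm is governed by
$$
K_n=\sum_{i=1}^nk(Y_i;\hat\theta_n,\varphi_n),\qquad r_n=\sqrt n\,|\hat\theta_n-\varphi_n|,\qquad \Delta_n=\sqrt{K_n}-\sqrt{\log s_n}.
$$
The next two theorems hold for every sequence of observations outside one null set, which does not depend on $(\varphi_n,s_n)$. Probabilities refer to the simulations only. Both theorems also hold along any subsequence of sample sizes.

**Theorem 1** *If $(\log s_n-K_n)/(1+r_n)\to+\infty$, then $\epsilon_n\to0$ in probability.*

**Theorem 2** *Suppose that $\varphi_n$ converges to a non-degenerate point $\varphi$.*

(a) *$\epsilon_n\to0$ in probability if and only if $\Delta_n\to-\infty$.*

(b) *If $\Delta_n$ is bounded, then $\epsilon_n$ is bounded in probability.*

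(c) *If $\Delta_n\to+\infty$, then $c\Delta_n\le|\epsilon_n|\le C\Delta_n$ with probability tending to one. The constants $c,C>0$ depend only on the model and on $\varphi$.*

Theorem 2 places no restriction on the rate at which $\varphi_n$ converges. It therefore covers bounded, polynomial and exponential numbers of simulations at once.

## 3 Some illustrations

### 3.1 Exponential families and mixtures

**Proposition 1** *Suppose that $p(z|y;\theta)\propto p_0(y,z)\exp\{\eta(\theta)^Tt(y,z)\}$, where the derivative of $\eta$ at $\theta_*$ is onto. Then every $\varphi$ with $K(\varphi)>0$ is non-degenerate.*

*Proof.* Choose $u$ with $D\eta(\theta_*)u=\eta(\theta_*)-\eta(\varphi)$. Then $u^TS_{\theta_*}-\xi$ does not depend on $z$, so $u^Tb'(a)=E\,\mathrm{Var}_a(\xi)$. This is positive for all $a$, because a log ratio of probability densities that is constant in $z$ must vanish. Since $b(1)=0$, the result follows. □

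The proposition covers finite mixtures with unknown weights $w_j$ and components $\exp\{\vartheta_j^Tt(y)-A(\vartheta_j)\}$ with unknown $\vartheta_j$. There, $\eta$ consists of the differences $\vartheta_j-\vartheta_1$ and the intercepts $\log(w_j/w_1)-A(\vartheta_j)+A(\vartheta_1)$, for $j\ge2$.

### 3.2 Comparison of the two exponents

The exponent of Cappé *et al.* is $\delta(\varphi)=E\log E_1(e^\xi)$. By Jensen's inequality, $\delta(\varphi)>K(\varphi)$ whenever $K(\varphi)>0$.

In their example, $(Y,Z)$ is normal with mean $(\theta,0)$, unit variances and correlation $\rho$. Then
$$
K(\varphi)=\frac{\rho^2(\varphi-\theta_*)^2}{2(1-\rho^2)},\qquad\delta(\varphi)=2K(\varphi).
$$
To exponential order, the critical number of simulations is the square root of their bound.

The gap can be infinite. Take $Z\sim N(0,\theta)$ and $Y|Z\sim N(Z,1)$, with $\Theta$ a compact interval of $(0,\infty)$. If $\theta_*=1$ and $\varphi\le1/3$, then $\delta(\varphi)=\infty$, whereas (H1), (H2) and Proposition 1 apply.

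### 3.3 A degenerate model

Let $Y\sim N(\theta,1)$, and let $Z$ be an independent bivariate normal vector with mean $\frac12(\cos\theta,\sin\theta)$ and identity covariance. Take $\Theta=[-1,4]$, $\theta_*=0$ and $\varphi=\pi$, so that $K(\varphi)=1/2$.

With $s_n=1$, the estimate minimizes a function that converges uniformly to $\theta^2+(1+\cos\theta)/2$. This limit has its unique minimum at $0$, so one simulation gives consistency. Theorem 2(c) is therefore false without some non-degeneracy condition. Theorem 3 will show that efficiency requires the exponent $K(\varphi)$ even in this model.

## 4 Critical behavior of MCML under fixed initialization

In this section $\varphi_n=\varphi$, the sequence $s_n$ is deterministic, and $K=K(\varphi)>0$. Put
$$
\gamma_n=\frac{\log s_n}n,\qquad x_n=\frac{\log s_n-nK}{\sqrt n}.
$$

### 4.1 The critical exponent

The first result does not assume non-degeneracy.

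**Theorem 3**

(a) *If $\liminf\gamma_n\ge K$, then $\tilde\theta_n\to\theta_*$ with probability one.*

(b) *If $x_n\to+\infty$, and in particular if $\liminf\gamma_n>K$, then MCML is efficient.*

(c) *If $I_p\ne0$ and $\liminf\gamma_n<K$, then MCML is not efficient.*

### 4.2 The critical window and the rate of convergence

Let $\Phi$ be the standard normal distribution function. For $t\in\mathbb R$ and $v\ne0$, define
$$
h^*(t,v)=\arg\max_{h\in\mathbb R^d}\left\{-\tfrac12h^TI_gh+\log\Phi(t-v^Th)\right\}.
$$
The objective is strongly concave, so $h^*$ is well defined and continuous. Setting the gradient to zero gives $h^*(t,v)=-\tau I_g^{-1}v$, where $\tau>0$ solves $\tau=(\Phi'/\Phi)(t+\tau v^TI_g^{-1}v)$.

Let $(G,W)$ be a centered normal vector with the covariance of $\big(I_g^{-1}\nabla\log g(Y;\theta_*),\,k(Y;\theta_*,\varphi)\big)$.

**Theorem 4** *Suppose that $\varphi$ is non-degenerate.*

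(a) *If $x_n\to x\in\mathbb R$, then*
$$
\sqrt n(\tilde\theta_n-\theta_*)\xrightarrow{\mathcal L}G+h^*\!\left(\frac{x-W-\beta^TG}{\sigma},\frac\beta\sigma\right).
$$

(b) *If $x_n\to-\infty$, then $c(K-\gamma_n)\le|\tilde\theta_n-\theta_*|\le C(K-\gamma_n)$ with probability tending to one, for some constants $c,C>0$.*

(c) *MCML is consistent if and only if $\liminf\gamma_n\ge K$. It is $\sqrt n$-consistent if and only if $\liminf x_n>-\infty$. Efficiency and (1) are each equivalent to $x_n\to+\infty$.*

In particular, $s_n=\lceil e^{nK}\rceil$ gives a $\sqrt n$-consistent estimate with an asymptotic bias in the direction $-I_g^{-1}\beta$.

## 5 Critical behavior of MCML under consistent initialization

We now allow $\varphi_n$ and $s_n$ to be computed from the same observations as $\tilde\theta_n$.

**Theorem 5**

(a) *If $\varphi_n$ is $\sqrt n$-consistent and $s_n\to\infty$ in probability, then MCML is efficient.*

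(b) *Suppose that $I_p$ is positive definite and $\varphi_n\to\theta_*$ in probability. Then MCML is efficient if and only if*
$$
\sqrt{\log s_n}-\sqrt{nK(\varphi_n)}\to+\infty\quad\text{in probability.}
$$

Near $\theta_*$ we have $K(\varphi)\sim\frac12(\varphi-\theta_*)^TI_p(\varphi-\theta_*)$ in the setting of (b). An initial error of exact order $n^{-\alpha}$, with $0<\alpha<1/2$, thus calls for $\log s_n$ of order $n^{1-2\alpha}$. An initial error of at most a constant times $\sqrt{\log n/n}$ calls for only polynomially many simulations.

## 6 Conclusion

The cost of MCML is set by the Kullback–Leibler divergence between the conditional laws of the latent vector at the MLE and at the initial value. In non-degenerate models, the single quantity $\sqrt{K_n}-\sqrt{\log s_n}$ decides efficiency and gives the order of the error when it is large. We have not treated dependent complete data, Markov chain simulation, or repeated updating of the initial value.

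## Appendix

## A Proofs of Section 2

### A.1 Notation and basic estimates

The density $\pi_a(\cdot|y;\theta,\varphi)$ is continuous in $L^1(\mu)$ as a function of $(a,\theta,\varphi)$. This follows from Scheffé's lemma and the bound $p_\theta^ap_\varphi^{1-a}\le p_\theta+p_\varphi$. By (H2), functions bounded by a multiple of $M^2$ are uniformly integrable under these densities. Hence the conditional means and covariances used below are continuous in the parameters and dominated by $C\bar M(y)$. With Fubini's theorem, this also justifies the differentiations under the integral sign.

The uniform strong law of large numbers applies to these means and covariances. It also applies to $\bar M$, to the conditional means of the modulus of continuity of $\nabla^2\log p$ at rational radii, and to the observed log likelihood ratio and its derivatives. Fix a sequence of observations for which all these laws hold.

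Inequalities below are meant for large $n$. Constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants. Write $s,r,\Delta$ for $s_n,r_n,\Delta_n$, and $L=\log s$.

For $h\in\mathcal H_n=\sqrt n(\Theta-\hat\theta_n)$, put $\theta_h=\hat\theta_n+h/\sqrt n$ and
$$
\ell(h)=\sum_i\log\frac{g(Y_i;\theta_h)}{g(Y_i;\hat\theta_n)},\qquad X(h)=\sum_i\log\frac{p(z_i|Y_i;\theta_h)}{p(z_i|Y_i;\varphi_n)},\qquad T(h)=\nabla_hX(h).
$$
Let $X^k(h)$ be the value of $X(h)$ at the $k$th simulated vector $Z^k$, and let $Q(h)=s^{-1}\sum_ke^{X^k(h)}$. Then $\epsilon_n$ maximizes $\ell+\log Q$. By (H1), $\hat\theta_n\to\theta_*$ and, for some $c_0>0$,
$$
-C|h|^2\le\ell(h)\le-c_0|h|^2\ \text{ on }\mathcal H_n,\qquad \ell(h)\to-\tfrac12h^TI_gh\ \text{ locally uniformly}.\tag{2}
$$

Let $q$ be the law of one simulated vector. As in the theory of error exponents for tests (Hoeffding, 1965), we use the probability laws
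$$
d\Pi_{a,h}=e^{aX(h)-\Lambda(a,h)}\,dq,\qquad 0\le a\le1 .
$$
The law $\Pi_{a,h}$ is the product of the $\pi_a(\cdot|Y_i;\theta_h,\varphi_n)$, and $\Lambda(0,h)=\Lambda(1,h)=0$. We use the same symbol for a law and its expectation, and omit $h$ when $h=0$. Put $\nu(a)=\Pi_aT$, so that $\nu(1)=0$. With $M_i=M(Y_i,z_i)$, Taylor's formula gives
$$
|X(h)-X-h^TT|\le|h|^2\,n^{-1}\textstyle\sum_iM_i .\tag{3}
$$

**Lemma 1** *The following bounds are uniform in $a\in[0,1]$ and $h\in\mathcal H_n$.*

(a) *$\Lambda''(a)\le Cr^2$ and $|\nu(a)|\le C(1-a)r$.*

(b) *$|\Pi_{a,h}T(h)-\nu(a)|\le C|h|$, and*
$$
|\Lambda(a,h)-\Lambda(a)-ah^T\nu(a)|\le Ca|h|^2,\qquad \Pi_{a,h}|T(h)-\nu(a)|^m\le C(1+|h|)^m .
$$

(c) *If $\varphi_n\to\varphi$ and $\varphi$ is non-degenerate, then $\Lambda''(a)\ge cr^2$ and $|\nu(a)|\ge c(1-a)r$. The first bound also holds if $\varphi_n\to\varphi$ with $K(\varphi)>0$.*

*Proof.* Write $\hat\theta_n-\varphi_n=re_n/\sqrt n$ with $|e_n|=1$. Let $S_i=S_{\hat\theta_n}(Y_i,z_i)$, and let $\bar S_i$ be the average of $S_\theta(Y_i,z_i)$ along the segment from $\varphi_n$ to $\hat\theta_n$. Then $X=rn^{-1/2}\sum_ie_n^T\bar S_i$. With moments taken under $\Pi_a$,
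$$
\Lambda''(a)=r^2e_n^T\Big[\frac1n\sum_i\mathrm{Var}(\bar S_i)\Big]e_n,\qquad \nu'(a)=r\Big[\frac1n\sum_i\mathrm{Cov}(S_i,\bar S_i)\Big]e_n .
$$
Both matrices are bounded, which proves (a).

For (b), we have $\nabla_h\Lambda(a,h)=a\Pi_{a,h}T(h)$. The derivative in $h$ of $\Pi_{a,h}T(h)$ is $\Pi_{a,h}\nabla^2X(h)+a\,\mathrm{Var}_{\Pi_{a,h}}T(h)$, which is bounded. Integrating along the segment from $0$ to $h$ gives the first two bounds. The third follows from the first and the Marcinkiewicz–Zygmund inequality.

For (c), the two matrices converge uniformly in $a$. If $\varphi=\theta_*$, both limits equal $I_p$ and the claim follows. Otherwise $r\asymp\sqrt n$, and uniformly in $a$,
$$
\Lambda''(a)/n\to E\,\mathrm{Var}_a(\xi),\qquad \nu'(a)/\sqrt n\to b'(a).\tag{4}
$$
The first limit is continuous and positive if $K(\varphi)>0$, which is implied by $\beta\ne0$. Under non-degeneracy, $|b(a)|/(1-a)$ extends to a continuous positive function on $[0,1]$. Averaging the second limit over $[a,1]$ completes the proof. □

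Define
$$
R(a)=a\Lambda'(a)-\Lambda(a)=\int_0^at\Lambda''(t)\,dt,\qquad U(a)=-(1-a)\Lambda'(a)-\Lambda(a)=\int_a^1(1-t)\Lambda''(t)\,dt .
$$
Then $R(1)=K_n$ and $-\Lambda(a)=(1-a)R(a)+aU(a)$. Under $\Pi_a$,
$$
\begin{aligned}
&\log(d\Pi_a/dq)\ \text{ has mean }R(a)\text{ and standard deviation at most }Car,\\
&\log(d\Pi_1/d\Pi_a)\ \text{ has mean }-U(a)\text{ and standard deviation at most }C(1-a)r .
\end{aligned}\tag{5}
$$

We also need local asymptotic normality. Under $\Pi_1$, Lyapunov's theorem gives $T\xrightarrow{\mathcal L}N(0,I_p)$. The matrix $\nabla^2X(0)$ has mean tending to $-I_p$, and its entries have variance $O(1/n)$. The expected oscillation of $\nabla^2X(h)$ over a fixed ball tends to zero, by the strong law for the moduli of continuity. Hence, locally uniformly in $h$,
$$
X(h)=X+h^TT-\tfrac12h^TI_ph+o_P(1)\quad\text{under }\Pi_1 .\tag{6}
$$
By Le Cam's first lemma, $\Pi_{1,h_n}$ and $\Pi_1$ are mutually contiguous for bounded $h_n$ (van der Vaart, 1998, Chapter 6).

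### A.2 A maximal inequality and a law of large numbers

The next lemma uses the $m$th root of a likelihood ratio, a device of Ibragimov and Has'minskii (1981).

**Lemma 2** *If $F$ is Lipschitz on $\mathcal H_n$, then for every $h_0\in\mathcal H_n$,*
$$
e^{F(h_0)}\le C\int_{\mathcal H_n\cap B(h_0,1)}e^{F}(1+|\nabla F|^m)\,dh .
$$
*On a fixed ball $B\subset\mathcal H_n$, the Hölder norm of order $1-d/m$ of $e^F$ is at most $C_B\int_Be^F(1+|\nabla F|^m)\,dh$.*

*Proof.* The set $V=\mathcal H_n\cap B(h_0,1)$ is convex and has diameter at most $2$. Its volume is bounded below, because it contains a homothetic copy of $\Theta$ of diameter $1$. On such a set, a Lipschitz function $u$ differs at $h_0$ from its average by at most $C\int_V|h-h_0|^{1-d}|\nabla u|\,dh$ (Gilbarg and Trudinger, 2001, Lemma 7.16). Take $u=e^{F/m}$ and apply Hölder's inequality, using $m>d$. This proves the first claim.

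Morrey's inequality bounds the Hölder norm of $u$ on $B$ by $C_B\|u\|_{W^{1,m}(B)}$. The second claim follows since $e^F=u^m$. □

Apply the lemma to each $X^k$. By Lemma 1(b) with $a=1$,
$$
q\big[e^{X(h)}(1+|T(h)|^m)\big]\le C(1+|h|)^m ,
$$
whatever the value of $\varphi_n$. It follows that $\Xi=\sup_he^{-c_0|h|^2/2}Q(h)$ has bounded expectation. Since $Q(0)\le e^{\ell(\epsilon_n)}Q(\epsilon_n)$, (2) yields
$$
\tfrac12c_0|\epsilon_n|^2\le\log\Xi-\log Q(0),\qquad E\,\Xi\le C.\tag{7}
$$
It also follows that the Hölder norm of $Q$ on each fixed ball has bounded expectation. Pointwise convergence in probability of $Q$ to a continuous function is therefore locally uniform.

The following lemma is a form of the truncation argument of Chatterjee and Diaconis (2018).

**Lemma 3** *Let $P_n$ be a probability law with density $w$ with respect to $q$. Suppose that $P_n(\log w\le L+t)\to\alpha$ for every fixed $t\in\mathbb R$, where $\alpha$ does not depend on $t$. Then $s^{-1}\sum_kw(Z^k)\to\alpha$ in probability.*

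*Proof.* Fix $t>0$ and split the average into three parts. The part with $w\le se^{-t}$ has mean tending to $\alpha$ and variance at most $e^{-t}$. The part with $se^{-t}<w\le se^t$ has mean tending to zero. The remaining part is nonzero with probability at most $s\,q(w>se^t)\le e^{-t}$. Let $n\to\infty$ and then $t\to\infty$. □

### A.3 Sufficiency

*Proof.* (Theorem 1) By (5) with $a=1$, $X-L\to-\infty$ in probability under $\Pi_1$. By (6) and contiguity, $X(h)-L\to-\infty$ in probability under $\Pi_{1,h}$, for each fixed $h$. Lemma 3 gives $Q(h)\to1$, and this convergence is locally uniform. By (7), $\epsilon_n$ is bounded in probability. Since $\ell+\log Q$ converges locally uniformly to $-\frac12h^TI_gh$, we obtain $\epsilon_n\to0$. □

For the rest of Appendix A, assume the hypothesis of Theorem 2. Lemma 1 then gives $K_n\asymp r^2$. If $\Delta\to-\infty$, then
$$
L-K_n=|\Delta|(\sqrt L+\sqrt{K_n})\ge c|\Delta|(1+r),
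$$
and Theorem 1 applies. If $\Delta$ does not tend to $-\infty$, it has a subsequence that is bounded or tends to $+\infty$. The next two subsections treat these cases and so complete the proof of Theorem 2.

### A.4 The critical regime

Suppose that $\Delta$ is bounded. We show that $\epsilon_n$ is bounded in probability and does not tend to zero. By passing to subsequences, it suffices to treat two cases.

*Case 1: $r\to\infty$.* Let $\sigma_n^2=\Lambda''(1)\asymp r^2$. The numbers $t_n=(L-K_n)/\sigma_n$ are bounded. The vectors $v_n=\nu'(1)/\sigma_n$ are bounded, and they are bounded away from zero by Lemma 1(c). We may assume that $t_n\to t$ and $v_n\to v\ne0$.

Under $\Pi_1$, Lyapunov's theorem shows that $T$ and $(X-K_n)/\sigma_n$ are jointly asymptotically normal, with cross-covariance $v$. By Le Cam's third lemma and (6), under $\Pi_{1,h}$ we have
$$
(X-K_n)/\sigma_n\xrightarrow{\mathcal L}N(v^Th,1),\qquad X(h)-X=O_P(1).
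$$
As $\sigma_n\to\infty$, Lemma 3 gives $Q(h)\to\Phi(t-v^Th)$, again locally uniformly. With (2) and (7), this yields
$$
\epsilon_n\to h^*(t,v)\ne0\quad\text{in probability}.\tag{8}
$$

*Case 2: $r$ is bounded.* Then $\varphi=\theta_*$, $I_p$ is positive definite, and $s$ is bounded. We may assume that $s$ is constant and $\zeta_n=\sqrt n(\varphi_n-\hat\theta_n)\to\zeta$. Note that $q=\Pi_{1,\zeta_n}$ and $X(\zeta_n)=0$. By (6) and Le Cam's third lemma, $\ell+\log Q$ converges in law, uniformly on compact sets, to
$$
J(h)=-\tfrac12h^T(I_g+I_p)h+\tfrac12\zeta^TI_p\zeta+\log\Big(\frac1s\sum_ke^{(h-\zeta)^TG_k}\Big),
$$
where the $G_k$ are independent $N(I_p\zeta,I_p)$ vectors. In particular $\log Q(0)=O_P(1)$, so $\epsilon_n=O_P(1)$ by (7).

The gradient $\nabla J(0)$ is a convex combination of the $G_k$. It is nonzero when all their first coordinates are positive, which has positive probability. By countability, there are a fixed rational vector $h_1$ and a fixed $\rho>0$ such that $P\{J(h_1)>\sup_{|h|\le\rho}J(h)\}>0$. The portmanteau theorem gives $\liminf P(|\epsilon_n|>\rho)>0$. □

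### A.5 The subcritical regime

Suppose that $\Delta\to+\infty$, and let $a_n\in[0,1)$ solve $R(a_n)=L$. By Lemma 1, $K_n-L\asymp(1-a_n)r^2$ and $\sqrt{K_n}+\sqrt L\asymp r$. Therefore
$$
(1-a_n)r\asymp\Delta,\qquad U(a_n)\le C\Delta^2 .
$$
Fix $\eta\in(0,1/2]$ and set
$$
a_+=a_n+\eta(1-a_n),\qquad a_-=\max\{0,\,a_n-\eta(1-a_n)\}.
$$
Then $a_+\ge\eta$, $|\nu(a_\pm)|\asymp\Delta$ and $|U(a_\pm)-U(a_n)|\le C\eta\Delta^2$. The constants in this subsection depend neither on $\eta$ nor on the number $\kappa$ introduced in Step 2.

*Step 1: an upper bound near the MLE.* Take $a=a_+$. Since $a\le1$, we have $Q(h)^a\le s^{-a}\sum_ke^{aX^k(h)}$. Lemma 2 with $F=aX^k$, followed by Lemma 1(b), gives
$$
\begin{aligned}
E\sup_{|h|\le\eta\Delta}Q(h)^a&\le Cs^{1-a}\int_{\mathcal H_n\cap B(0,2\eta\Delta)}e^{\Lambda(a,h)}\,\Pi_{a,h}(1+|T(h)|^m)\,dh\\
&\le C\Delta^{d+m}\exp\{(1-a)L+\Lambda(a)+Ca\eta\Delta^2\}.
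\end{aligned}
$$
Here $(1-a)L+\Lambda(a)=(1-a)(L-R(a))-aU(a)\le-aU(a)$. Since $\Delta^{d+m}e^{-a\eta\Delta^2}\to0$, Markov's inequality shows that, with probability tending to one,
$$
\sup_{|h|\le\eta\Delta}\log Q(h)\le-U(a_n)+C\eta\Delta^2 .\tag{9}
$$

*Step 2: a lower bound at a displaced point.* Take $a=a_-$ and $w=d\Pi_a/dq$. We first check that $s^{-1}\sum_kw(Z^k)\to1$ in probability. This is trivial when $a=0$. When $a>0$, we have $a_nr\ge\eta(1-a_n)r\to\infty$ and
$$
L-R(a)=\int_a^{a_n}t\Lambda''(t)\,dt\ge c\eta\Delta\,a_nr .
$$
By (5), $\log w-L\to-\infty$ in probability under $\Pi_a$, so Lemma 3 applies.

Let $h^\circ=\kappa\Delta\,\nu(a)/|\nu(a)|$, with $\kappa\ge0$ fixed. Since $\Delta\le C\sqrt n$ and $\theta_*$ is interior, $h^\circ\in\mathcal H_n$ when $\kappa$ is small. Write
$$
\log\frac{d\Pi_{1,h^\circ}}{d\Pi_a}=\{X(h^\circ)-X\}+\log\frac{d\Pi_1}{d\Pi_a}.
$$
Under $\Pi_a$, the first term has mean at least $(c\kappa-C\kappa^2)\Delta^2$, by (3). It is a sum of independent terms bounded by $|h^\circ|M_i/\sqrt n$, so its standard deviation is $O(\Delta)$. By (5), the second term has mean $-U(a)$ and standard deviation $O(\Delta)$. Hence the set $E_n$ on which their sum is at least $-U(a)+(c\kappa-C\kappa^2-\eta)\Delta^2$ satisfies $\Pi_a(E_n)\to1$.

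The average $s^{-1}\sum_k(w1_{E_n^c})(Z^k)$ has mean $\Pi_a(E_n^c)\to0$. Thus $s^{-1}\sum_k(w1_{E_n})(Z^k)\to1$. Since $e^{X(h^\circ)}=w\,d\Pi_{1,h^\circ}/d\Pi_a$, we obtain, with probability tending to one,
$$
\log Q(h^\circ)\ge-U(a_n)+(c\kappa-C\kappa^2-C\eta)\Delta^2 .\tag{10}
$$

*Step 3: comparison.* By (2), $\ell\le0$ and $\ell(h^\circ)\ge-C\kappa^2\Delta^2$. Choose $\kappa>0$ small, and then $\eta$ small. By (9) and (10), the value of $\ell+\log Q$ at $h^\circ$ then exceeds its supremum over $|h|\le\eta\Delta$. Hence $|\epsilon_n|>\eta\Delta$ with probability tending to one.

Finally, (10) with $\kappa=0$ gives $\log Q(0)\ge-C\Delta^2$. By (7), $|\epsilon_n|\le C\Delta$ with probability tending to one. This completes the proof of Theorem 2. □

## B Proofs of Section 4

### B.1 Removing the conditioning

Suppose that a convergence hypothesis of Theorem 1 or 2 holds in probability. Every subsequence then has a further subsequence along which it holds almost surely. The conditional conclusion follows along that subsequence, and dominated convergence gives the unconditional conclusion.

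Conversely, if MCML is efficient, the conditional expectation of $1\wedge|\epsilon_n|$ tends to zero in $L^1$. Every subsequence then has a further subsequence along which, almost surely, $\epsilon_n\to0$ in conditional probability.

We shall also use an expansion of $K_n$. The gradient $\nabla_\theta k(y;\theta,\varphi)$ is the covariance of $S_\theta$ and $\log(p_\theta/p_\varphi)$ under $p(\cdot|y;\theta)$. It is continuous and dominated, and its mean at $\theta_*$ is $\beta$. For fixed $\varphi$, the mean value theorem therefore gives
$$
\frac{K_n-nK}{\sqrt n}=\frac1{\sqrt n}\sum_i\{k(Y_i;\theta_*,\varphi)-K\}+\beta^T\sqrt n(\hat\theta_n-\theta_*)+o_P(1).
$$
The summands are square integrable by (H2). With the usual expansion of the MLE, we get
$$
\Big(\sqrt n(\hat\theta_n-\theta_*),\ \frac{K_n-nK}{\sqrt n}\Big)\xrightarrow{\mathcal L}(G,\ W+\beta^TG).\tag{11}
$$

### B.2 Consistency and efficiency

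*Proof.* (Theorem 3(a) and (b)) Part (b) follows from (11) and Theorem 1, since $r_n\le C\sqrt n$.

For (a), condition on the observations, so that $K_n/n\to K$ and $\Lambda''\asymp n$. Fix $a\in(1/2,1)$ and let $w=d\Pi_a/dq$. We have $R(a)\le K_n-c(1-a)n$ and $U(a)\le C(1-a)^2n$. By (5), there is a set $E_n$ with $\Pi_a(E_n)\ge1/2$ on which
$$
w\le se^{-c(1-a)n},\qquad d\Pi_1/d\Pi_a\ge e^{-C(1-a)^2n}.
$$
The average $s^{-1}\sum_k(w1_{E_n})(Z^k)$ has mean at least $1/2$ and variance at most $e^{-c(1-a)n}$. By the Borel–Cantelli lemma, almost surely for large $n$, we have both $Q(0)\ge\frac14e^{-C(1-a)^2n}$ and $\Xi\le n^2$. Then (7) gives $\limsup|\tilde\theta_n-\hat\theta_n|\le C(1-a)$. Let $a\uparrow1$ along a sequence. □

### B.3 Inefficiency below the critical exponent

*Proof.* (Theorem 3(c)) We show that, with probability bounded below, a single simulation carries enough weight to move the maximizer away from the MLE.

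Restrict to a subsequence with $\gamma_n\to\gamma<K$, and condition on the observations. By B.1, it suffices to show that every subsequence has a further subsequence along which $\epsilon_n$ does not tend to zero. Constants may now depend on that subsequence.

Let $R(a_n)=L$ and put $a=\max(a_n,n^{-1/2})$. Since $\Lambda''\asymp n$, we have $1-a\ge c$ and $|L-R(a)|\le C$. We may assume that $a\to a_\infty$. Write $\nu=\nu(a)$.

*Step 1: choice of a direction.* Let $\mathcal U$ be the linear space of vectors $u$ such that $E\,\mathrm{Var}_{a_\infty}(u^TS_{\theta_*}-t\xi)=0$ for some real $t$.

Suppose first that $\mathcal U=\mathbb R^d$. Then, for some vector $\chi$, the function $S_{\theta_*}-\chi\xi$ is constant in $z$ for almost every $y$. Since $I_p\ne0$, we have $\chi\neq0$. Also $b'(t)=\chi\,E\,\mathrm{Var}_t(\xi)$, so $\varphi$ is non-degenerate and Theorem 2(c) finishes the proof.

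Otherwise, pass to a subsequence along which $\nu=0$ or $\nu/|\nu|$ converges. We can then fix a unit vector $u\notin\mathcal U$ such that $u^T\nu\ge|\nu|/2$ for large $n$.

*Step 2: a local bound.* Divide $\{1,\dots,n\}$ into four consecutive blocks of nearly equal size. Let $B$ be a union of these blocks, and let $|h|\le2$. Let $X_B$ and $T_B$ be the contributions of $B$ to $X(h)$ and $T(h)$, centered under $\Pi_{a,h}$. Put
$$
M_B=n^{-1}\textstyle\sum_{i\in B}M_i,\qquad N_B=|T_B|+M_B .
$$
The uniform strong laws hold on each block, by taking differences of partial sums. Thus $\Pi_{a,h}N_B^m\le C$, the variance of $X_B$ is of order $n$, and the third absolute moments of its summands add up to $O(n)$. By the Berry–Esseen theorem, the distribution function of $X_B$ is within $C/\sqrt n$ of the centered normal one with the same variance.

If $B$ contains at least two blocks and $J$ is an interval of length $|J|\ge1$, it follows that
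$$
\Pi_{a,h}\big[(1+N_B^m)1\{X_B\in J\}\big]\le C|J|/\sqrt n .\tag{12}
$$
To see this, split $B$ into two nonempty unions of blocks $B'$ and $B''$, and use $N_B^m\le C(N_{B'}^m+N_{B''}^m)$. For each term, condition on the corresponding part and apply the normal approximation to the other part.

*Step 3: the total weight of the simulations.* For a small constant $\eta>0$, define a level $\omega$ by
$$
se^{\Lambda(a)-a\omega}=\eta a\sqrt n .\tag{13}
$$
Then $a(\omega-\Lambda'(a))=L-R(a)-\log(\eta a\sqrt n)$. Since $a\sqrt n\ge1$, this gives $|\omega-\Lambda'(a)|\le C_\eta\sqrt n$.

Put $D(h)=X(h)-h^T\nu-\omega$ and $\Psi=\sup_{|h|\le1}(1\wedge e^{D(h)})$. Apply Lemma 2 with $F=\min(0,D)$, change the measure to $\Pi_{a,h}$, and use Lemma 1(b). This gives
$$
q\Psi\le Ce^{\Lambda(a)-a\omega}\sup_{|h|\le2}\Pi_{a,h}\Big[e^{-aD(h)}(1\wedge e^{D(h)})(1+|T(h)-\nu|^m)\Big].
$$
Split the expectation according to the unit interval that contains $D(h)$, and apply (12) with $B=\{1,\dots,n\}$, noting that $|T(h)-\nu|\le N_B+C$. Summing two geometric series bounds the expectation by $C/\{a(1-a)\sqrt n\}$. By (13), $s\,q\Psi\le C\eta$. Fix $\eta$ so that
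$$
s\,q\Psi\le1/2 .\tag{14}
$$

*Step 4: an influential simulation.* Work under $\Pi_a$, with $h=0$, and let $B_1,B_2$ be the two halves of the sample. For constants $\lambda,A_1,A,A_2\geq1$, chosen in this order, let $E_n$ be the set on which
$$
|X_{B_1}|\le\sqrt n,\qquad u^TT_{B_1}-M_{B_1}\ge A+A_1,\qquad N_{B_1}\le A_2,\tag{15}
$$
$$
\omega\le X\le\omega+\lambda/a,\qquad N_{B_2}\le A_1 .\tag{16}
$$

Condition on a first half with $|X_{B_1}|\le\sqrt n$. The constraint on $X$ then places $X_{B_2}$ in an interval of length $\lambda/a$ whose left end is $O(\sqrt n)$. By the normal approximation, this has probability at least
$$
c\min\{1,\lambda/(a\sqrt n)\}-C/\sqrt n .
$$
For large $\lambda$, this is at least $c_1/(a\sqrt n)$ with $c_1>0$. By (12), the constraint on $N_{B_2}$ removes probability at most $C\lambda/(A_1^ma\sqrt n)$. For large $A_1$, the conditional probability of (16) is thus at least $c_1/(2a\sqrt n)$.

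Choose $A$ so that $A+\ell(u)>\log(1+e)$ for large $n$, which is possible by (2). Since $u\notin\mathcal U$, the pair $(X_{B_1}/\sqrt n,\,u^TT_{B_1})$ has a nonsingular normal limit. Moreover $M_{B_1}\le C$ with probability tending to one, because its variance is $O(1/n)$. The first two conditions in (15) therefore hold with probability bounded below. By Markov's inequality, so do all three when $A_2$ is large.

We have shown that $\Pi_a(E_n)\ge c/(a\sqrt n)$. By (13) and (16),
$$
s\,q(E_n)\ge se^{\Lambda(a)-a\omega-\lambda}\,\Pi_a(E_n)\ge c\eta e^{-\lambda}.\tag{17}
$$

*Step 5: comparison.* For $k=1,\dots,s$, consider the event
$$
\Big\{Z^k\in E_n,\ \sum_{j\ne k}\Psi(Z^j)<1\Big\}.
$$
These events are disjoint, because $\Psi=1$ on $E_n$. By independence, (14) and (17), their union has probability at least $c\eta e^{-\lambda}/2$.

Suppose that the $k$th event occurs, and let $\rho=1/(A_1+A_2)\le1/2$. By (3), (15) and (16),
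$$
X^k(u)\ge X^k+|\nu|/2+A,\qquad X^k(h)\le X^k+|\nu|/2+1\quad\text{for }|h|\le\rho .
$$
For $|h|\le\rho$, the other simulations satisfy $\sum_{j\ne k}e^{X^j(h)}\le e^{\omega+h^T\nu}\le e^{X^k+|\nu|/2}$. Hence
$$
\log Q(u)-\sup_{|h|\le\rho}\log Q(h)\ge A-\log(1+e).
$$
By the choice of $A$, and since $\ell\le0$, this forces $|\epsilon_n|>\rho$. □

### B.4 The critical window

*Proof.* (Theorem 4) For (a), put $t_n=(\log s_n-K_n)/(\sigma\sqrt n)$. By (4), $\sigma_n/\sqrt n\to\sigma$ and $v_n\to\beta/\sigma$. Thus (8) shows that $\epsilon_n-h^*(t_n,\beta/\sigma)\to0$ in conditional probability along every subsequence on which $t_n$ is bounded. By dominated convergence, for each $A>0$,
$$
1\{|t_n|\le A\}\,\{\epsilon_n-h^*(t_n,\beta/\sigma)\}\to0\quad\text{in probability}.
$$
By (11), $t_n=O_P(1)$, so the indicator can be removed. Part (a) follows from (11) and the continuity of $h^*$.

For (b), (11) gives $K_n-\log s_n=\sqrt n\,(|x_n|+O_P(1))$. Hence $\Delta_n\asymp|x_n|$ with probability tending to one, and Theorem 2(c) gives $|\epsilon_n|\asymp|x_n|$. The term $\sqrt n(\hat\theta_n-\theta_*)=O_P(1)$ is negligible, and $|x_n|=\sqrt n(K-\gamma_n)$.

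For (c), pass to subsequences along which $x_n$ converges in $[-\infty,+\infty]$, and apply (a), (b) and Theorem 3. When the limit is finite, $\beta^Th^*<0$ almost surely. Then $E\arctan\{\beta^T(G+h^*)\}<E\arctan(\beta^TG)$, so (1) fails. □

## C Proofs of Section 5

*Proof.* (Theorem 5) In (a), $r_n=O_P(1)$, and $K_n\le Cr_n^2$ by Lemma 1(a). Theorem 1 and B.1 give the result.

For (b), Theorem 2(a) and B.1 show that efficiency is equivalent to $\Delta_n\to-\infty$ in probability. It remains to prove that
$$
\sqrt{K_n}-\sqrt{nK(\varphi_n)}=O_P(1).\tag{18}
$$
Put $\rho_n=\sqrt n|\varphi_n-\theta_*|$. The covariance formula in B.1 gives $|\nabla_\theta k(y;\theta,\varphi)|\le C\bar M(y)|\theta-\varphi|$. Since $\hat\theta_n$ is $\sqrt n$-consistent,
$$
K_n-\sum_ik(Y_i;\theta_*,\varphi_n)=O_P(1+\rho_n).
$$

Next, $\nabla_\varphi k(y;\theta_*,\varphi)=-\int S_\varphi\,p(z|y;\theta_*)\mu(dz)$. Both its norm and its Lipschitz constant in $\varphi$ are bounded by the square integrable function $\bar M(y)^{1/m}$. Its coordinates therefore form Donsker classes (van der Vaart, 1998, Example 19.7), and
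$$
\sup_\varphi\Big|\sum_i\nabla_\varphi k(Y_i;\theta_*,\varphi)-n\nabla K(\varphi)\Big|=O_P(\sqrt n).
$$
Integrate along the segment from $\theta_*$ to $\varphi_n$, using $k(y;\theta_*,\theta_*)=0$. Together with the previous estimate, this gives $K_n-nK(\varphi_n)=O_P(1+\rho_n)$.

Since $K(\theta_*)=0$, $\nabla K(\theta_*)=0$ and $\nabla^2K(\theta_*)=I_p$, we have $nK(\varphi_n)\ge c\rho_n^2$ with probability tending to one. Now (18) follows from the inequality $|\sqrt x-\sqrt y|\le\min\{\sqrt{|x-y|},\,|x-y|/\sqrt y\}$. □
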